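# Oracle Complexity of Block-Separable Subgradient Methods for High-Accuracy Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient method, its randomized coordinate version, and their momentum and diagonally adaptive variants update each block of variables from its own part of the past subgradients. We ask what this separability costs when a convex $1$-Lipschitz function is minimized over $[-1,1]^d$ to accuracy $\varepsilon$. Each of $N$ blocks is run by an agent with unlimited memory. An agent sees only its part of each subgradient, plus $B$ bits per round broadcast by a coordinator who sees everything. Let $s$ be the number of coordinates outside the largest block.

For $s$ above an absolute constant and $\varepsilon\le d^{-6}$, we prove that every deterministic method needs $\Omega(ds\log(1/\varepsilon)/(B+\log d))$ exact subgradients. For coordinate-wise methods this is quadratic in $d$, whereas cutting-plane methods need only $\mathcal O(d\log(d/\varepsilon))$. The same bound holds for randomized methods if $\varepsilon\le d^{-36}$ and the oracle may return $\varepsilon^2$-subgradients. Together with the classical bound, it is tight up to logarithms in $d/\varepsilon$ for every partition and every $B\ge1$.

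We then remove the coordinator, assuming that the oracle repeats its answer at a repeated point. Two deterministic agents still attain the lower bound up to logarithms. Any number of randomized agents succeed with constant probability in $\mathcal O(N^{13}d^4\log^2(d/\varepsilon))$ rounds, given exact or sufficiently accurate subgradients.

## 1 Introduction

Coordinate-type methods are attractive because a block can be updated without looking at the other blocks. For nonsmooth convex problems, however, their known worst-case guarantees are polynomial in $1/\varepsilon$. The methods that achieve a logarithmic dependence on $1/\varepsilon$ combine all blocks of many past subgradients at every step. This paper studies how much of that coupling is necessary.

### 1.1 Motivations, problem setup, and examples

Zhao, Chen, Zhu and Li [1] point out the basic obstacle for coordinate subgradient methods: separately chosen partial subgradients need not form a subgradient. For a composite objective $h\circ\Phi$, their randomized coordinate subgradient method (RCS) fixes one subgradient of $h$ and derives each block from it by the chain rule. Every block then has access to its part of one consistent subgradient. We ask what the best possible method with this access can achieve.

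Consider
$$
f^*=\min_{x\in X}f(x),\qquad X=[-1,1]^d=X_1\times\dots\times X_N,\qquad X_i=[-1,1]^{d_i},\tag{1}
$$
where $N\ge2$, and $f:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz on $X$. Put
$$s=d-\max_i d_i .$$

A *$B$-coordinated method* works in rounds.

1. Each agent $i$ plays a point $x_i\in X_i$.
2. An oracle answers the joint point $x$ with a subgradient $g$ and a function value.
3. Agent $i$ observes only the block $g_i$.
4. A coordinator observes $x$ and the entire answer, and broadcasts one string of $B$ bits to all agents.

After $T$ rounds, each agent outputs its block of $\hat x\in X$. The method succeeds if $f(\hat x)-f^*\le\varepsilon$.

All decisions are arbitrary measurable functions of the information available to the decision maker. Everyone knows the partition, $\varepsilon$, and the round number. Randomized methods may share their random seed. We call the method *uncoordinated* if $B=0$. In that case no agent sees a function value, a message, or another agent's point.

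**Example 1: Subgradient methods.** The projected subgradient method and projected RCS are uncoordinated when their step sizes are prescribed. RCS uses just one block of each answer.

**Example 2: Momentum and diagonal scaling.** Heavy-ball, dual averaging, diagonal AdaGrad and Adam are uncoordinated with $N=d$.

**Example 3: Shared scalars.** Greedy block selection needs $B=\lceil\log_2N\rceil$. Polyak steps, line searches, conjugate gradient steps and limited-memory quasi-Newton steps combine stored vectors with common coefficients. Using $m$ coefficients of $b$ bits per round gives $B=mb$.

### 1.2 Main contributions

The oracle and its tolerance $\delta$ are specified in Assumption 2.1. In particular, it must repeat its answer at a repeated point.

**(a) A quadratic lower bound.** Suppose that $s$ exceeds an absolute constant and $\varepsilon\le d^{-6}$. Every deterministic $B$-coordinated method needs
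$$\Omega\!\left(\frac{ds\log(1/\varepsilon)}{B+\log d}\right)$$
rounds, even with exact subgradients of a maximum of $\mathcal O(d)$ affine functions. Randomized methods obey the same bound when $\varepsilon\le d^{-36}$ and $\delta\ge\varepsilon^2$ (Theorem 5.1). In particular, deterministic uncoordinated methods with scalar blocks need $\Omega(d^2)$ subgradients, regardless of their memory.

**(b) A matching upper bound.** For $B\ge1$ and $\delta\le\varepsilon/2$, a rounded cutting-plane method uses $\widetilde{\mathcal O}(d+ds/B)$ rounds (Theorem 3.1). For two blocks, we obtain $\widetilde{\mathcal O}(ds)$ deterministically even with $B=0$ (Theorem 6.1). Combine these results with (a) and the classical $\Omega(d\log(1/\varepsilon))$ bound [4, 5]. In the regimes of (a) with $\delta\le\varepsilon/2$, the complexity is
$$\widetilde\Theta\!\left(d+\frac{ds}{B+1}\right)\qquad\text{whenever }B\ge1\text{ or }N=2.$$

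**(c) High accuracy without coordination.** For every partition, an uncoordinated method with private randomness succeeds with probability $1-\gamma$ in $\mathcal O(N^{13}d^4\log^2(d/(\varepsilon\gamma)))$ rounds, provided that $\delta\le(\varepsilon\gamma/d)^{CN}$ (Theorem 6.2). Thus separability itself does not force a polynomial dependence on $1/\varepsilon$.

These results count oracle calls. We make no claim about arithmetic cost or practical speed.

### 1.3 Related works

*Coordinate subgradient methods.* The methods in [1, 2, 3] have complexity polynomial in $1/\varepsilon$ on general nonsmooth convex problems. The classical lower bounds [4, 5] apply to all first-order methods, so they do not distinguish separable ones. We are not aware of an earlier superlinear lower bound for separable methods with unrestricted memory, or of a guarantee such as (c).

*Other resource restrictions.* Marsden, Sharan, Sidford and Valiant [6] showed that limited memory forces superlinearly many queries; see also [7, 8]. Their work is closest to our lower bound. We borrow their idea of hiding a hard function behind a penalty for leaving a random subspace, and of counting robustly independent queries near that subspace. Here the coordinator may know the subspace completely. The difficulty is that some agents must follow it while observing almost nothing about it. Our randomized bound also uses the Wishart argument of [11]. The near-quadratic bounds in [9, 10] restrict what the oracle reveals, whereas our coordinator sees the entire answer.

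*Distributed optimization.* The communication bounds in [12, 13, 14] distribute summands or constraints among parties. In our model the variables are distributed, and each oracle call depends on all parties at once. Such a call can itself carry information between them.

*Uncoupled learning.* Communicating through actions is a known device in games and multiplayer bandits [15, 16, 17]. There, a channel is supplied by observable actions, generic payoffs, or collisions. A convex function guarantees no channel, and influence between blocks may be absent, one-sided, or confined to an unknown region. Our methods show that a failed search for a channel yields a certificate of optimality.

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, $[q]=\{1,\dots,q\}$, and $\Delta_q$ is the probability simplex. The radius of a cube is half its side length. We take $\varepsilon,\gamma\in(0,1/2)$ and write $\Lambda=\log(d/\varepsilon)$. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\Lambda$.

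## 2 Preliminaries and the Oracle Assumption

### 2.1 The oracle

A vector $g$ is a *$\delta$-subgradient* of $f$ at $x$ if
$$f(y)\ge f(x)+\langle g,y-x\rangle-\delta\qquad\text{for all }y\in X.$$

**Assumption 2.1 (oracle of tolerance $\delta\ge0$).** At $x\in X$, the oracle returns a $\delta$-subgradient of norm at most $1$ and a number within $\delta$ of $f(x)$. At a previously played point, it repeats its earlier answer. Its choices may otherwise depend on the past queries.

Any fixed selection from $\partial f$ with norm at most $1$ satisfies this assumption with $\delta=0$.

Let $\pi$ be a probability distribution on the rounds played. By convexity,
$$
f(\mathbb E_\pi x)-f^*\le\delta+\sum_{i=1}^NR_i(\pi),\qquad R_i(\pi):=\max_{y_i\in X_i}\mathbb E_\pi\langle g_i,x_i-y_i\rangle .\tag{2}
$$

### 2.2 Cutting planes and certificates

We use the center-of-gravity method with an accuracy certificate in the sense of [18].

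**Lemma 2.1 (cutting planes).** Let $Q\subset\mathbb R^n$ be a cube of radius $r$, and let $\eta\in(0,1/2)$. There is a deterministic adaptive rule for choosing $m=\mathcal O(n\log(1/\eta))$ points $z^t\in Q$ with the following property. For arbitrary answers $g^t$ with $\|g^t\|_1\le G$, some $\lambda\in\Delta_m$ with at most $n+2$ nonzero entries satisfies
$$\sum_t\lambda_t\langle g^t,z^t-y\rangle\le\eta rG\qquad\text{for all }y\in Q.$$

*Proof.* If some $g^t=0$, put all weight on it. Otherwise, start from $Q$, query the centroid $z^t$ of the current body, and retain the halfspace $\langle g^t,y-z^t\rangle\le0$. By Grünbaum's theorem [19], a halfspace bounded by a hyperplane through the centroid retains at most a fraction $1-1/e$ of the volume.

Choose $m$ with $(1-1/e)^m<(\eta/2)^n$. For each $y\in Q$, some point $y'$ of $y+\frac\eta2(Q-y)$ is then removed, say at step $t$. Hence
$$\langle g^t,z^t-y\rangle\le\langle g^t,y'-y\rangle\le\eta rG.$$
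The minimax theorem gives $\lambda$. Carathéodory's theorem, applied to the vectors $(g^t,\langle g^t,z^t\rangle)$, reduces its support. ∎

We fix a rule for selecting $\lambda$, so that agents with the same data obtain the same weights.

### 2.3 Public weights

The next lemma adapts an observation of Sorin [20] on discounted games. It lets one agent average over another agent's distribution without knowing that distribution.

**Lemma 2.2 (public weights).** For $q\ge2$ and $\eta\in(0,1/2)$, there are $S=\mathcal O(q\log(1/\eta))$ and $\omega\in\Delta_S$ such that every $\lambda\in\Delta_q$ is within total variation distance $\eta$ of the image of $\omega$ under some map $[S]\to[q]$.

*Proof.* Put $\omega_t=q^{-1}(1-1/q)^{t-1}$ for $t<S$, and choose $S$ so that $\omega_S=(1-1/q)^{S-1}\le\eta$. Assign the indices $t<S$ in order. Before step $t$, the unassigned mass of $\lambda$ is $q\omega_t$, so some atom has room for $\omega_t$. Assign the last index arbitrarily. ∎

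## 3 A Cutting-Plane Method with Short Broadcasts

We first record the bound obtained by transmitting a cutting-plane run bit by bit.

**Theorem 3.1 (coordinated upper bound).** Suppose that $B\ge1$ and Assumption 2.1 holds with $\delta\le\varepsilon/2$. A deterministic $B$-coordinated method succeeds in $\mathcal O(d\Lambda+ds\Lambda^2/B)$ rounds.

*Proof.* The agent with the largest block runs Lemma 2.1 on $X$ with $\eta=\varepsilon/(20d)$. For each query $z^t$, the other $s$ coordinates are rounded toward zero to accuracy $\eta$ and broadcast. The resulting point $x^t$ is played. The other $s$ coordinates of its answer $g^t$ are then rounded and broadcast in the same way. This gives the answer $\hat g^t$ used in the lemma.

Each of the $\mathcal O(d\Lambda)$ steps takes $\mathcal O(1+s\Lambda/B)$ rounds. Moreover,
$$\langle g^t,x^t-y\rangle\le\langle\hat g^t,z^t-y\rangle+3d\eta\qquad\text{for all }y\in X.$$
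By (2), the point $\sum_t\lambda_tx^t$ has error at most $\delta+4d\eta$. Rounding and broadcasting it adds at most $d\eta$. ∎

Every bit broadcast in this proof is known to one of the agents. The method can therefore also be run over channels between agents.

## 4 Analytical Results

This section provides three tools for uncoordinated methods.

### 4.1 Signalling through the oracle

An *experiment* is an ordered pair of previously played points that differ at most in the block of one agent, called its *sender*. A list of experiments is *public* if the rounds and senders are known to all agents. Each agent remembers its own blocks, so a public list can be replayed.

Agent $i$ *hears* agent $j\ne i$ if its two observations differ in some listed experiment with sender $j$. Agent $j$ is an *ancestor* of $i$ if $j=i$ or if there is a chain from $j$ to $i$ in which each agent hears the preceding one.

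**Lemma 4.1 (signalling).** Suppose that Assumption 2.1 holds, and consider a public list of $E$ experiments.

(a) In $E$ rounds, every agent can send one bit to all agents that hear it.

(b) Suppose that the agents hold messages of publicly known lengths, with total length $b\ge N$. In $\mathcal O(NbE)$ rounds, every agent can learn who its ancestors are and what their messages are.

*Proof.* Replay each experiment once, with its sender choosing the first or second point according to its bit. Since answers repeat, an agent whose two original observations differed recovers the bit. The sender need not know who hears it. This proves (a).

For (b), each agent keeps a table of the messages it knows, with one flag per entry. Using (a), all agents send and merge their tables $N$ times. ∎

### 4.2 A coupling lemma

The product of $N$ distributions can have exponentially large support. The following lemma provides a small joint support, which the agents can play without knowing one another's distributions.

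**Lemma 4.2 (coupling).** Let $\Omega=[Nq]\times[q]$. For each label $\ell\in[N]$ and each $\lambda\in\Delta_q$, there is a map $a_{\ell,\lambda}:\Omega\to[q]$ such that the following holds. For any $\lambda^1,\dots,\lambda^N\in\Delta_q$, there is a distribution $\pi$ on $\Omega$ under which $a_{\ell,\lambda^\ell}$ has law $\lambda^\ell$ for every $\ell$.

*Proof.* Divide the $Nq$ values of the first index, called slots, so that each label owns $q$ of them. Since $\sum_a\lfloor Nq\lambda_a\rfloor\ge Nq-q$, we can choose integers
$$0\le n_a\le Nq\lambda_a,\qquad\sum_an_a=Nq-q.$$
Assign atom $a$ to $n_a$ of the slots not owned by $\ell$. Define $a_{\ell,\lambda}(t,b)=b$ if $\ell$ owns $t$, and let it be the atom assigned to $t$ otherwise.

The numbers $\nu_a=(Nq\lambda_a-n_a)/q$ form a probability vector. Under $\pi$, choose $t$ uniformly and draw $b$ from the vector $\nu$ of the owner of $t$. Each label then takes the value $a$ with probability $(n_a+q\nu_a)/(Nq)=\lambda_a$. ∎

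### 4.3 Stability at a random point

A convex function is nearly linear around most points. Lee, Sidford and Vempala [21] use this fact to compute subgradients from values. We need the following variant.

**Lemma 4.3 (stability).** Let $h$ be convex on a cube $Y\subset\mathbb R^n$ and $3$-Lipschitz in each coordinate. Let $\sigma,u,\tau>0$, and let $z$ be uniform on a cube of radius $\sigma$ whose $u$-neighborhood in $\|\cdot\|_\infty$ lies in $Y$. With probability at least $1-3nu/(\sigma\tau)$, the following holds.

Whenever $|h'-h|\le\tau u$ on $Y$, and $p,p'$ are $\tau u$-subgradients on $Y$ of $h,h'$ at $z$, we have $\|p-p'\|_\infty\le5\tau$.

*Proof.* Let $D_j^+$ and $D_j^-$ be the forward and backward difference quotients of $h$ at $z$ in coordinate $j$, with step $u$. Fix the other coordinates. Then $D_j^-=\psi(z_j)$ and $D_j^+=\psi(z_j+u)$, where $\psi$ is nondecreasing and $|\psi|\le3$.

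The integral of $\psi(t+u)-\psi(t)$ over the range of $z_j$ is at most $6u$. Thus $\mathbb E(D_j^+-D_j^-)\le3u/\sigma$. By Markov's inequality and a union bound, $D_j^+-D_j^-\le\tau$ for all $j$ with the stated probability.

The subgradient inequalities at $z\pm ue_j$ give
$$p_j\in[D_j^--\tau,\ D_j^++\tau],\qquad p'_j\in[D_j^--3\tau,\ D_j^++3\tau].$$
The claim follows. ∎

## 5 Lower Complexity Bounds

**Theorem 5.1 (lower bounds).** There are absolute constants $c,C>0$ with the following property. Suppose that $s\ge C$, and consider a $B$-coordinated method that uses
$$
T\le c\,\frac{ds\log(1/\varepsilon)}{B+\log d}\tag{3}
$$
rounds.

(a) If the method is deterministic and $\varepsilon\le d^{-6}$, it fails on an instance of (1) in which $f$ is a maximum of $\mathcal O(d)$ affine functions. The oracle returns the exact value and the gradient of the first active piece.

(b) If the method is randomized and $\varepsilon\le d^{-36}$, it succeeds with probability less than $2/3$ for some instance of (1) and some oracle of tolerance $\varepsilon^2$.

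The hard function has a hidden part that is visible only near a random subspace. One group of agents observes only $\mathcal O(B+\log d)$ bits per round. Each new direction in which this group follows the subspace requires about $d\log(1/\varepsilon)$ bits. Minimizing the hidden part requires $\Omega(s)$ such directions.

*Proof.* Divide the agents into two groups of dimensions $n_1\le n_2$, with $n_1\ge s/3$. If some block has dimension at least $d/3$, separate the largest block from the rest. Otherwise, add blocks to one group until its dimension first reaches $d/3$. Put
$$n=\lfloor n_1/2\rfloor,\qquad p=n_2-n,\qquad k=\lfloor n/50\rfloor .$$
Then $n\le d/4\le p$, $k\le d/200$, and $kp=\Omega(ds)$. By taking $C$ large, we may assume that $n$ and $d$ are sufficiently large.

Let $z\in\mathbb R^n$ denote $n$ coordinates of the first group. Let $y=(y',y'')\in\mathbb R^n\times\mathbb R^p$ denote the coordinates of the second. For $A\in\mathbb R^{p\times n}$, define
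$$
\Psi(x)=\max\{\|y'-z\|_\infty,\ \|y''-Az\|_\infty\},\qquad
f(x)=\tfrac12\max\{\Psi(x)-2\sigma,\ \sigma h(z)\}.\tag{4}
$$
The hidden function $h$ will be convex, $1$-Lipschitz on $[-1,1]^n$, and bounded there by $1$ in absolute value. The parameters $\sigma\in(0,1]$ and $\rho$ will satisfy
$$
50d^2\sigma\le\varepsilon^{1/8}\rho.\tag{5}
$$
If all entries of $A$ have magnitude at most $1/n$, then $f$ is admissible in (1). Choosing $y=(z,Az)$ also shows that
$$
f^*=\tfrac\sigma2\min_{z\in[-1,1]^n}h(z).\tag{6}
$$

Regard the output as a final played point. Call a point *close* if $\Psi(x)\le3\sigma$. At any other point, the first branch of (4) is strictly larger, so the answer does not depend on $h$. Our oracles always return the gradient of a single piece. Its $y$-part therefore belongs to
$$\Sigma=\{0\}\cup\{\pm e_j/2:j\in[n_2]\}.$$

Maintain a subspace $S\subset\mathbb R^n$, initially $\{0\}$. A close point is *new* if $\operatorname{dist}(y',S)>\rho$, in which case we add $y'$ to $S$. After this update, every close point satisfies
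$$
\operatorname{dist}(z,S)\le\rho+3\sigma\sqrt n\le2\rho.\tag{7}
$$

**Lemma 5.1 (few new directions).** Assume (3) and (5), and fix the method's random seed. Let the entries of $A$ be independent centered Gaussians with standard deviation $1/(10d^2)$. With probability at least $0.98$, both of the following hold:

- All entries of $A$ have magnitude at most $1/n$.
- Every complete or partial run whose answers have $y$-parts in $\Sigma$ contains fewer than $k$ new points.

*Proof.* By Chebyshev's inequality, the first assertion fails with probability at most $pn^3/(100d^4)\le0.01$.

The points played by the second group are determined by its observations and the broadcasts. There are at most $(2^B(2d+1))^T$ such histories, and at most $2^{T+1}$ ways to select $k$ points from each. We thus obtain a list of tuples $(y_1,\dots,y_k)$ that does not depend on $A$. For small enough $c$, (3) bounds its length by $2\varepsilon^{-kp/16}$.

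Suppose that the first assertion holds and a run has $k$ new points. Then some listed tuple satisfies, for every $j$,
$$
\operatorname{dist}\big(y'_j,\operatorname{span}\{y'_1,\dots,y'_{j-1}\}\big)>\rho,\qquad\|y''_j-Ay'_j\|_\infty\le6\sigma.\tag{8}
$$

Fix a tuple satisfying the first condition in (8), and fix a row $a$ of $A$. Given $\langle a,y'_1\rangle,\dots,\langle a,y'_{j-1}\rangle$, the variable $\langle a,y'_j\rangle$ is Gaussian with standard deviation greater than $\rho/(10d^2)$. It lies in a given interval of length $12\sigma$ with probability at most $50d^2\sigma/\rho\le\varepsilon^{1/8}$.

The rows are independent, so the second condition in (8) holds for all $j$ with probability at most $\varepsilon^{kp/8}$. A union bound over the list gives $2\varepsilon^{kp/16}\le0.01$. ∎

**We first show part (a).** Take $\sigma=d\varepsilon$ and $\rho=d^{-3/2}$. These satisfy (5) because $\varepsilon\le d^{-6}$. Fix a matrix $A$ with both properties in Lemma 5.1. We use a function of Nemirovski–Yudin type [4],
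$$h(z)=\frac1{2\sqrt n}\max_{1\le l\le k}\big(\langle v_l,z\rangle-5l\rho\big),$$
and choose its vectors during the run.

When $S$ first has dimension $j$, including $j=0$, choose a unit vector $v_{j+1}$ orthogonal to $S$ and to $v_1,\dots,v_j$. After the output is processed, choose the remaining vectors orthogonal to the final $S$ and to all earlier vectors. This is possible because Lemma 5.1 keeps $\dim S<k$, and $2k\le n$.

Consider a close point for which $\dim S=j$ after the update. By (7), $|\langle v_l,z\rangle|\le2\rho$ for all $l\ge j+1$. Piece $j+1$ therefore strictly exceeds every later piece. The answer can thus be computed from the vectors already chosen, and it is the correct answer for the final function.

If the output is not close, then $f(\hat x)>0$. If it is close, piece $j+1$ gives
$$f(\hat x)\ge-\frac{7k\rho\,\sigma}{4\sqrt n}\ge-\frac{\sigma}{8\sqrt{nk}}.$$
On the other hand, the unit vector $z=-k^{-1/2}\sum_lv_l$ and (6) give $f^*\le-\sigma/(4\sqrt{nk})$. Since $nk\le d^2/800$,
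$$f(\hat x)-f^*\ge\frac{\sigma}{8\sqrt{nk}}>\varepsilon .$$

**We now turn to part (b).** Let $\mathcal W(n,r)$ denote the law of $M^\top M$, where $M\in\mathbb R^{r\times n}$ has independent standard Gaussian entries. The next lemma uses the decomposition underlying [11].

**Lemma 5.2 (testing singularity).** Consider a randomized test that makes at most $k$ adaptive matrix–vector products with $W$. Its acceptance probabilities under $\mathcal W(n,n)$ and $\mathcal W(n,n-1)$ differ by at most $0.1$.

*Proof.* We may assume that there are exactly $k$ queries and that they are orthonormal. In an orthonormal basis beginning with the first query,
$$W=\begin{pmatrix}a^2&ab^\top\\ab&bb^\top+W'\end{pmatrix},$$
where $a^2\sim\chi^2_r$, $b\sim\mathcal N(0,I_{n-1})$ and $W'\sim\mathcal W(n-1,r-1)$ are independent. This follows by decomposing the other columns of $M$ along and orthogonally to its first column.

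The first product reveals $(a,b)$, and later products reduce to products with $W'$. By induction, the transcript is a function, the same for both values of $r$, of the test's seed, independent standard Gaussian vectors, and independent variables $\chi^2_{r-t}$ for $0\le t<k$.

The relative entropy of $\chi^2_m$ with respect to $\chi^2_{m-1}$ equals
$$\log\Gamma\big(\tfrac{m-1}2\big)-\log\Gamma\big(\tfrac m2\big)+\tfrac12(\log\Gamma)'\big(\tfrac m2\big).$$
Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, this is at most $1/(2(m-1))$. Here $m-1\ge n/2$, so the total relative entropy is at most $k/n\le1/50$. Pinsker's inequality completes the proof. ∎

Take $\sigma=d^7\varepsilon$ and $\rho=d^{-4}\sqrt\varepsilon$. These satisfy (5) because $\varepsilon\le d^{-36}$. Draw $A$ as in Lemma 5.1, draw $W$ independently, and put
$$h(z)=d^{-4}\big(z^\top Wz-n^{-2}z_1\big).$$
With probability at least $0.99$, we have $\operatorname{tr}W\le100n^2$. On this event, $|h|\le1$ and $\|\nabla h\|\le1$ on the ball of radius $\sqrt n$.

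The oracle answers exactly at points that are not close. At a close point, it updates $S$ and replaces $h$ in (4) by its tangent at the projection $\bar z$ of $z$ onto $S$. It returns the value and the first active gradient of this minorant of $f$. Repeated points receive their earlier answers. By (7), the gap between $f$ and the minorant at the query is at most
$$\tfrac\sigma2d^{-4}(z-\bar z)^\top W(z-\bar z)\le2\sigma\rho^2\le\varepsilon^2.$$
The oracle therefore has tolerance $\varepsilon^2$. Its answers depend on $W$ only through products with a basis of $S$.

We turn the method into a test for $W$, extending its decision rules arbitrarily to inadmissible answers. Simulate the run, and reject if a $k$th new point appears. Otherwise, use one further product and accept if the output satisfies
$$
\hat z^\top W\hat z-n^{-2}\hat z_1\le-\tfrac12n^{-3}.\tag{9}
$$
This test makes at most $k$ products.

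Suppose first that $W\sim\mathcal W(n,n-1)$. Its kernel is a uniformly random line. With probability $1-\mathcal O(n^{-1/2})$, this line contains a unit vector with first coordinate at least $1/n$. Then (6) gives $f^*\le-\sigma/(2n^3d^4)$. Since $\varepsilon\le\sigma/(4n^3d^4)$, every successful output satisfies (9). If the method succeeded with probability at least $2/3$ on every admissible instance, the test would accept with probability at least
$$\tfrac23-0.03-\mathcal O(n^{-1/2})>\tfrac12 .$$

Suppose instead that $W\sim\mathcal W(n,n)$. The left side of (9) is at least $-n^{-4}(W^{-1})_{11}/4$. The variable $1/(W^{-1})_{11}$ is the squared distance from the first column of $M$ to the span of the others, so it has law $\chi^2_1$. Acceptance therefore has probability at most
$$\mathbb P\big(\chi_1^2\le1/(2n)\big)=\mathcal O(n^{-1/2}).$$
This contradicts Lemma 5.2 and proves the theorem. ∎

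## 6 Convergence Analysis without Coordination

### 6.1 Two blocks

**Theorem 6.1 (two uncoordinated agents).** Suppose that $N=2$ and Assumption 2.1 holds with $\delta\le\varepsilon/2$. Algorithm 1 is deterministic and uncoordinated, and it succeeds in $\mathcal O(ds\Lambda^3)$ rounds.

If each agent can influence the other's observations, they can run Theorem 3.1. If an agent observes no influence, a certificate that it computed alone remains valid, and the other agent can complete it. The algorithm makes the outputs agree even when only one agent knows which case has occurred.

Set $\eta=\varepsilon/(20d)$. Let $\omega_i\in\Delta_{S_i}$ be the public weights of Lemma 2.2 for $q=d_i+2$. Below, $j$ denotes the agent other than $i$.

> **Algorithm 1: Two uncoordinated agents**
>
> 1. For $i=1,2$, agent $i$ runs Lemma 2.1 on $X_i$ while agent $j$ plays $0$. It applies Lemma 2.2 to the resulting weights and obtains a list $u_i^1,\dots,u_i^{S_i}$ of its query points.
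> 2. For $i=1,2$, agent $i$ runs Lemma 2.1 again. It holds each query $v_i^t$ fixed while agent $j$ plays $u_j^1,\dots,u_j^{S_j}$, and uses the $\omega_j$-average of its observations as the answer. Let $\lambda_i$ be the resulting weights.
> 3. The agents play all pairs $(u_1^a,u_2^b)$.
> 4. The experiments with sender $j$ are the pairs in which agent $i$ stays at some $u_i^a$, while agent $j$ moves from $0$ to some $v_j^t$ or $u_j^b$. Using Lemma 4.1(a), each agent reports whether it hears the other and, if so, the index of an experiment in which it does.
> 5. An agent $i$ that does not hear outputs $\sum_a\omega_{i,a}u_i^a$. An agent $i$ that hears, and learns that the other does not, outputs $\sum_t\lambda_{i,t}v_i^t$. If both hear, they run the method of Theorem 3.1 through the two reported experiments.

*Proof.* Let $p_i^a$ be the observation at $u_i^a$ in step 1. Lemmas 2.1 and 2.2 give
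$$
\max_{y_i\in X_i}\sum_a\omega_{i,a}\langle p_i^a,u_i^a-y_i\rangle\le d\eta+4d\eta=\varepsilon/4.\tag{10}
$$

Suppose that neither agent hears. At $(u_1^a,u_2^b)$, the observations are then $p_1^a$ and $p_2^b$. For $\pi=\omega_1\otimes\omega_2$, (10) gives $R_1(\pi),R_2(\pi)\le\varepsilon/4$. The output is $\mathbb E_\pi x$, so (2) proves success.

Suppose that only agent 2 hears, and let $\pi=\omega_1\otimes\lambda_2$ on the points $(u_1^a,v_2^t)$. Agent 1 observes $p_1^a$ at each such point, so (10) gives $R_1(\pi)\le\varepsilon/4$. The certificate from step 2 gives $R_2(\pi)\le d\eta$. The output is again $\mathbb E_\pi x$, and (2) applies. The case in which only agent 1 hears is symmetric.

If both agents hear, both know this and know both reported indices. Replaying one of these experiments transmits one bit. Theorem 3.1 with $B=1$ then gives success in $\mathcal O(ds\Lambda^2)$ further rounds.

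Steps 1–3 use $\mathcal O(d_1d_2\Lambda^2)$ rounds and produce as many experiments. Each report has $\mathcal O(\Lambda)$ bits. Since $d_1d_2\le ds$, the total is $\mathcal O(ds\Lambda^3)$. ∎

### 6.2 Any number of blocks

**Theorem 6.2 (many uncoordinated agents).** There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds with $\delta\le(\varepsilon\gamma/d)^{CN}$. For every partition, Algorithm 2 is uncoordinated, uses only private randomness, and succeeds with probability at least $1-\gamma$ in
$$\mathcal O\Big(N^{13}d^4\log^2\frac d{\varepsilon\gamma}\Big)$$
rounds.

Agents that can reach one another act as a group. The main difficulty is one-sided influence between groups. We handle it by letting ancestors work on much smaller scales than their descendants. By Lemma 4.3, their remaining movements then hardly affect the descendants' observations. Any other influence creates a new channel, which can happen fewer than $N^2$ times.

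**Regularization.** Put $\mu=\varepsilon/(2d)$, $\beta=1-\varepsilon/(4d)$, and
$$F(x)=f(x)+\sum_{l=1}^d\Big(\frac\mu2x_{(l)}^2+\max\{|x_{(l)}|-\beta,0\}\Big),$$
where $x_{(l)}$ denotes a scalar coordinate. Each agent adds a fixed subgradient of its own terms to its observation. It thereby observes its block of a $\delta$-subgradient $G$ of $F$, with $\|G\|_\infty\le3$.

On $X$, the function $F$ is $3$-Lipschitz in each coordinate, and clipping a coordinate to $[-\beta,\beta]$ does not increase it. Let $x^\mu$ minimize $F$ on $X$. Comparison with $\beta x^*$, where $x^*$ solves (1), gives
$$
f(x^\mu)\le f^*+\varepsilon/2.\tag{11}
$$

**Scales.** Put $\tau=(\varepsilon/(10d))^3$ and $q=d+2$. Let $J=\mathcal O(N^3d\Lambda)$ bound the total number of queries in step 2(b) below, and put $\theta=\gamma/(3dJ)$. Starting from $r_N=\tau$, define
$$\sigma_k=\frac{\tau r_k}d,\qquad u_k=\theta\tau\sigma_k,\qquad r_{k-1}=\frac{\tau u_k}{3d}\qquad(k=N,\dots,1).$$
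Then $\log(1/r_0)=\mathcal O(N\log(d/(\varepsilon\gamma)))$. We choose $C$ so that $\delta\le r_0$.

> **Algorithm 2: Any number of uncoordinated agents**
>
> Start with an empty list of experiments. Run the following epoch $2N^2+1$ times.
>
> 1. *Form groups.* By Lemma 4.1(b), each agent learns its ancestors and whom they hear. A *group* is a class of mutual ancestors. Its *rank* is its number of ancestors, and its *label* is its smallest member. Each agent can determine its own group, rank and label.
> 2. *Solve by groups.* Reserve a window of fixed length for each $(k,\ell)\in[N]^2$, in lexicographic order. If a group $I$ has rank $k$ and label $\ell$, it uses this window as follows. During its queries, agents of rank below $k$ play their centers, and all other outsiders play $0$. After each query, all agents use Lemma 4.1(b) to share their observations, rounded toward zero to accuracy $r_0$.
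>    - (a) Run Lemma 2.1 on the group's cube $[-\beta,\beta]^n$ with $\eta=r_0$, where $n$ is the group's dimension. The weighted average of the queries is its *center* $c_I$.
>    - (b) Run Lemma 2.1 on the cube of radius $r_k/2$ around $c_I$, with $\eta=\tau/d$. Before playing a query, perturb each coordinate independently and uniformly in $[-\sigma_k,\sigma_k]$. Call the played points of positive weight *atoms*. Repeating atoms with zero weight if necessary, obtain $q$ atoms with weights $\lambda^\ell\in\Delta_q$.
> 3. *Test.* For $w\in\Omega$, let $x(w)$ be the point at which each group, with label $\ell$, plays its atom $a_{\ell,\lambda^\ell}(w)$ from Lemma 4.2. For every $(w,k,\ell)$, play the following path. Initially, agents of rank below $k$ or of label $\ell$ play their blocks of $x(w)$, and the others play $0$. Then, for $j=1,\dots,N$, agent $j$ moves to $x_j(w)$. Add each step to the list of experiments, with sender $j$.
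>
> Each agent outputs the coordinate-wise median of its centers over all epochs.

The timetable is public, and every agent follows it even in unused windows. Members of a group receive the same rounded answers, so they compute the same unperturbed queries and the same weights.

*Proof.* We proceed in four steps.

*Step 1: Certificates for individual groups.* Fix a group $I$ of rank $k$. Write $r=r_k$, and let $h$ be the restriction of $F$ to the group's variables, with the outsiders placed as in its window. By clipping, $h$ attains its minimum over $[-1,1]^n$ in $[-\beta,\beta]^n$. Lemma 2.1, the rounding error and convexity give
$$h(c_I)-\min h\le3dr_0+2dr_0+\delta\le\tau r.$$

In step 2(b), let $z^t$ be a query, $\tilde z^t$ its perturbation, $p^t$ the observation, and $\hat p^t$ the rounded observation. Then
$$\langle\hat p^t,z^t-c_I\rangle\ge h(\tilde z^t)-h(c_I)-\delta-dr_0r-3d\sigma_k\ge-5\tau r.$$
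Lemma 2.1 gives $\sum_t\lambda_t\langle\hat p^t,z^t-y\rangle\le2\tau r$ for every $y$ in the cube of radius $r/2$ around $c_I$. Subtracting and maximizing over $y$, we obtain $\frac r2\|\sum_t\lambda_t\hat p^t\|_1\le7\tau r$. Hence
$$
\Big\|\sum_t\lambda_tp^t\Big\|_\infty\le15\tau,\qquad\|\tilde z^t-c_I\|_\infty\le r_k.\tag{12}
$$

Both $h$ and $z^t$ are determined before the perturbation is drawn. Also, $r_k/2+\sigma_k+u_k\le1-\beta$, so Lemma 4.3 applies with $Y=[-1,1]^n$. Its conclusion fails at $\tilde z^t$ with conditional probability at most $3d\theta$. With probability at least $1-\gamma$, it therefore holds at every atom in every epoch. We work on this event.

*Step 2: Most epochs create no new ancestors.* Call an epoch *quiet* if its experiments do not enlarge the ancestor relation. This relation only grows and contains at most $N^2$ pairs. Hence a strict majority of the epochs are quiet.

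*Step 3: Quiet epochs are accurate.* Fix a quiet epoch, a point $w\in\Omega$, and a group $I$ of rank $k$ and label $\ell$. Let $p$ be the observation made in step 2(b) at the atom $x_I(w)$. Consider the path indexed by $(w,k,\ell)$.

Its first point differs from the point where $p$ was observed only in agents of rank below $k$. By (12), those agents have moved by at most $r_{k-1}$ in each coordinate. The restriction of $F$ to the variables of $I$ has therefore changed by at most $3dr_{k-1}=\tau u_k$. By Lemma 4.3, the observation of $I$ at the first point is within $5\tau$ of $p$ in every coordinate.

Every agent that moves later on this path lies outside $I$ and has rank at least $k$. Such an agent is not an ancestor of $I$, because ancestors outside $I$ have strictly smaller rank. Since the epoch is quiet, none of these moves changes the observation of $I$. Thus
$$
\|G_I(x(w))-p\|_\infty\le5\tau.\tag{13}
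$$

Let $\pi$ be the distribution from Lemma 4.2, with arbitrary weights for unused labels. Under $\pi$, each group plays its atoms with the weights in (12). Combining (12) and (13) gives
$$\|\mathbb E_\pi G(x(w))\|_\infty\le20\tau .$$

Let $\bar x$ be the vector of all centers in this epoch, so that $\|x(w)-\bar x\|_\infty\le\tau$. Averaging the subgradient inequalities yields
$$
F(x^\mu)\ge\mathbb E_\pi\big[F(x(w))+\langle G(x(w)),x^\mu-x(w)\rangle\big]-\delta\ge F(\bar x)-6d\tau-40d\tau-\delta .
$$
Hence $F(\bar x)-F(x^\mu)\le50d\tau$. By strong convexity,
$$\|\bar x-x^\mu\|^2\le\frac{100d\tau}{\mu}\le\frac{\varepsilon^2}{4d}.$$

Since most epochs are quiet, each coordinate of the median $\hat x$ is within $\varepsilon/(2\sqrt d)$ of the corresponding coordinate of $x^\mu$. Therefore $\|\hat x-x^\mu\|\le\varepsilon/2$, and (11) gives $f(\hat x)-f^*\le\varepsilon$.

*Step 4: Counting rounds.* Put $\Lambda'=\log(d/(\varepsilon\gamma))$. Each epoch adds $N^3|\Omega|=\mathcal O(N^4d^2)$ experiments, so the list always has length $E=\mathcal O(N^6d^2)$.

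There are $\mathcal O(N^4)$ windows in total, each with $\mathcal O(dN\Lambda')$ queries. After each query, the agents share $b=\mathcal O(dN\Lambda')$ bits in $\mathcal O(NbE)$ rounds. The product is $\mathcal O(N^{13}d^4\Lambda'^2)$, which also bounds the cost of forming groups and testing. ∎

## 7 Conclusion

We studied subgradient methods whose blocks see only their own partial subgradients and a limited broadcast. At the accuracies and tolerances stated above, their complexity is $\widetilde\Theta(d+ds/(B+1))$ whenever $B\ge1$ or $N=2$. For balanced partitions, a near-optimal cutting-plane rate therefore requires nearly $d$ broadcast bits per subgradient. With a repeatable and sufficiently accurate oracle, a polylogarithmic dependence on $1/\varepsilon$ requires no broadcast at all.

Two gaps remain. Our randomized lower bound needs tolerance $\varepsilon^2$ and does not cover exact subgradients. For $B=0$ and $N\ge3$, our upper and lower bounds differ by a polynomial factor in the dimension.
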